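# Surrogate-Free Perceptron Bounds for Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri and Tewari (2015) bounded the cumulative NDCG and Average Precision (AP) induced losses of a listwise perceptron. Their bound grows at least linearly with the number of documents per query, and it charges the competing ranker a convex surrogate that can far exceed its ranking loss. We remove both weaknesses. First, we give a listwise perceptron with no learning rate whose bound does not grow with the list length and has the best leading coefficient possible for a deterministic algorithm. Second, as our main result, we dispense with the surrogate. A randomized mixture of perceptrons has regret $O(R_X\sqrt T/\gamma)$ over $T$ queries against the NDCG or AP loss of the best linear ranker, measured at margin $\gamma$, where $R_X$ bounds the feature norms. This rate is minimax optimal. It has no dependence, even logarithmic, on the number of documents, features or relevance grades. It follows from a small-loss bound containing one logarithmic factor, which we show is necessary for NDCG. The second algorithm is explicit but not computationally efficient.

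## 1 Introduction

An online ranker receives the documents retrieved for a query, orders them, and then sees their relevance grades. Its ordering is judged by a listwise measure such as Normalized Discounted Cumulative Gain (NDCG) or Average Precision (AP). The aim is to compare its total loss $M$ with that of a fixed linear ranker $u$, with no statistical assumptions.

For classification, the perceptron gives such a comparison (Novikoff, 1962; Freund and Schapire, 1999). Chaudhuri and Tewari (2015) carried it over to ranking using a listwise hinge surrogate called SLAM. Let $H$ be the cumulative SLAM loss of $u$, let $B=4R_X^2\|u\|_2^2$, and let $m$ be the number of documents per query. Their main theorem states that, with a tuned learning rate,

$$M\le H+\sqrt{mBH}+m\,v_{\max}B. \tag{1}$$

Here $v_{\max}=1$ for AP, while for NDCG it grows with $m$ and with the largest grade. They also gave an algorithm without the factor $m$, but it uses a larger surrogate that is not listwise. Later perceptron-type bounds for ranking (Jain et al., 2015; Sakaue et al., 2025) also charge the competitor a convex surrogate. This can be costly: one mislabeled document per query can force $H\ge T$ for every $u$, even when some ranker is nearly perfect.

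Our contributions are as follows.

- We improve (1) to $M\le c_m(H+\sqrt{BH}+B)$ with $c_m\le1$, using the same surrogate and no learning rate (Theorem 4). No deterministic algorithm has a smaller coefficient on $H$ (Theorem 6).
- We replace the surrogate by the *margin loss*, which is the NDCG or AP loss of $u$ when pairs that miss the margin are counted as misordered. Let $L$ bound its sum over the rounds, and let $S\in[L,T]$ bound the total weight of the documents that miss the margin. Our main result (Theorem 10) is
$$M\le L+O\big(\sqrt{BL\Lambda}+B\Lambda\big),\qquad \Lambda=1+\ln\frac{S+B}{L+B}. \tag{2}$$
It yields regret $O(\sqrt{BT})$ for lists of any length (Corollary 11).
- We prove that $\sqrt{BT}$ is the minimax rate for both measures. For NDCG, (2) is tight, including $\Lambda$, whenever $L\ge B\Lambda$ (Theorem 7).
- The same method strengthens the optimal multiclass regret bound of Ashkezari and Ben-David (2026) to a small-loss bound (Corollary 12).

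Section 2 fixes notation and Section 3 recalls the classical arguments. Section 4 introduces the margin loss and a sampling lemma for it. Section 5 treats efficient perceptrons. Section 6 gives the lower bounds and the main theorem. Section 7 discusses earlier work and the ideas taken from it.

## 2 Problem Definition

In round $t=1,\dots,T$ the learner receives a matrix $X_t\in\mathbb R^{m\times d}$ whose rows $x_{t,i}$ satisfy $\|x_{t,i}\|_2\le R_X$. It outputs a ranking $\pi_t$, where $\pi_t(a)$ is the document in position $a$. It then receives a nonzero vector $R_t$ of nonnegative integer grades. Lists may differ in length, in which case $m$ is the largest length. A vector $u\in\mathbb R^d$ ranks by $\operatorname{argsort}(X_tu)$, which sorts scores in decreasing order and breaks ties by index.

Let $G(r)=2^r-1$ and $D(x)=1/\log_2(1+x)$. Then

$$\mathrm{NDCG}(\pi,R)=\frac1{Z(R)}\sum_{a=1}^mG(R_{\pi(a)})D(a),$$

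where $Z(R)$ is the maximum of the sum over rankings. For $k<m$, $\mathrm{NDCG}_k$ is defined in the same way with $D(x)$ set to $0$ for $x>k$. For binary $R$ with relevant documents in positions $p_1<\dots<p_r$,

$$\mathrm{AP}(\pi,R)=\frac1r\sum_{a=1}^r\frac a{p_a}.$$

Following Chaudhuri and Tewari, $\mathrm{RML}(\pi,R)$ denotes one minus the measure in use. We write

$$M=\sum_{t=1}^T\mathbb E\,\mathrm{RML}(\pi_t,R_t),\qquad B(u)=4R_X^2\|u\|_2^2,$$

where the expectation is over the learner's draw of $\pi_t$. In our algorithms the distribution of $\pi_t$ is a function of the data seen so far, and the upper bounds hold for every sequence. The lower bounds allow $d$ to be large.

## 3 Perceptron for Classification

We use the classical perceptron argument in a weighted form.

**Lemma 1.** *Let $w_1=0$ and $w_{t+1}=w_t+z_t$. Suppose that numbers $V_t,h_t\ge0$ satisfy*
$$\langle w_t,z_t\rangle\le0,\qquad\|z_t\|_2^2\le4R_X^2V_t,\qquad\langle u,z_t\rangle\ge V_t-h_t.$$
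*Put $V=\sum_tV_t$, $H=\sum_th_t$ and $B=B(u)$. Then $V\le H+\sqrt{BV}$, and hence $V\le H+\sqrt{BH}+B$.*

*Proof.* The first two conditions give $\|w_{T+1}\|_2^2\le4R_X^2V$. The third gives $V-H\le\langle u,w_{T+1}\rangle\le\sqrt{BV}$. Solving the quadratic, $V\le H+B/2+\sqrt{BH+B^2/4}\le H+\sqrt{BH}+B$. ∎

**Removing the surrogate.** In classification one can compete with the mistakes of $u$ by running many copies of a mistake-bounded learner, each guessing when to update (Ben-David et al., 2009). In ranking a copy must also guess which pair of documents to update on. Enumerating these guesses gives $(Tm^2)^{O(B)}$ copies and regret $O(\sqrt{BT\log(mT)})$, which says nothing for very long lists. Section 4.3 removes $m$ from this bound, and Section 6.2 removes the remaining logarithm.

## 4 A Listwise Margin Loss

Fix $R$, and number the documents so that $R_1\ge\dots\ge R_m$. Call $(i,j)$ a *preference pair* if $R_i>R_j$. For a ranking $\pi$ and a score vector $s$, define two sets of preference pairs:

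$$\mathrm{Inv}(\pi)=\{(i,j):\pi\text{ puts }j\text{ above }i\},\qquad\mathrm{Viol}(s)=\{(i,j):s_i-s_j<1\}.$$

### 4.1 Ranking Measures as Functions of Pairs

For each *level* $h=1,\dots,R_1$, let $A_h=\{i:R_i\ge h\}=\{1,\dots,r_h\}$. Put $Z_r=\sum_{a\le r}D(a)$. For $1\le a\le r$ and $x\ge0$, define

$$g^r_a(x)=\frac{D(a+x)}{Z_r},\quad\lambda_h=\frac{2^{h-1}Z_{r_h}}{Z(R)}\qquad\text{for NDCG and }\mathrm{NDCG}_k,$$

$$g^r_a(x)=\frac a{r(a+x)},\quad\lambda_1=1\qquad\text{for AP}.$$

Since $G(R_i)=\sum_{h\le R_i}2^{h-1}$, the $\lambda_h$ sum to one. The function $g_a^r$ is nonincreasing. The numbers $g^r_a(0)$ are nonincreasing in $a$ and sum to one.

Let $E$ be a set of preference pairs. For $i\in A_h$, put $n^h_i(E)=|\{j\notin A_h:(i,j)\in E\}|$. Write $n^h_{(1)}(E)\le\dots\le n^h_{(r_h)}(E)$ for these counts in increasing order, and define

$$\ell(E)=\sum_h\lambda_h\sum_{a=1}^{r_h}\Big[g^{r_h}_a(0)-g^{r_h}_a\big(n^h_{(a)}(E)\big)\Big]\in[0,1]. \tag{3}$$

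Under $\pi$, the $a$th highest member of $A_h$ occupies position $a+n^h_{(a)}(\mathrm{Inv}(\pi))$. Therefore $\mathrm{RML}(\pi,R)=\ell(\mathrm{Inv}(\pi))$.

**Definition (margin loss).** The margin loss of a score vector $s$ is $\ell(\mathrm{Viol}(s))$.

This is the ranking analogue of the margin error $\mathbb 1[y\langle u,x\rangle<1]$. It is at least the true loss of $\operatorname{argsort}(s)$. It *equals* the true loss whenever differently graded documents have scores at least $1$ apart, whether or not they are in the right order.

### 4.2 Weight Vectors and Upper Bounds

Let $v_i=\sum_{h\le R_i}\lambda_hg^{r_h}_i(0)$. These weights sum to one, and they are the weights of Chaudhuri and Tewari: $G(R_i)D(i)/Z(R)$ for NDCG and $R_i/r$ for AP. Their surrogate is

$$\phi_{SLAM}(s,R)=\sum_iv_i\max\Big\{0,\max_{j:R_j<R_i}(1+s_j-s_i)\Big\}.$$

Let $v(E)$ be the sum of $v_i$ over the documents $i$ such that $(i,j)\in E$ for some $j$. Set

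$$c_m=1-\frac1{\log_2(m+1)}\ \text{ for NDCG},\qquad c_m=1-\frac1m\ \text{ for AP},\qquad c_m=1\ \text{ for }\mathrm{NDCG}_k.$$

**Lemma 2.** *For every set $E$ of preference pairs, $\ell(E)\le c_mv(E)$.*

*Proof.* Fix a level $h$, write $r=r_h$, and let $I_h=\{i\in A_h:n_i^h(E)>0\}$. Only the last $|I_h|$ terms of the inner sum in (3) can be nonzero. Since $a+n^h_{(a)}(E)\le m$, the $a$th term is at most $c_mg^r_a(0)$. As $g_a^r(0)$ is nonincreasing in $a$, the inner sum is at most $c_m\sum_{i\in I_h}g^r_i(0)$. Multiply by $\lambda_h$ and sum over $h$. ∎

Using the grades $R_t$ in round $t$, we attach three totals to a competitor $u$:

$$H(u)=\sum_t\phi_{SLAM}(X_tu,R_t),\quad L(u)=\sum_t\ell(\mathrm{Viol}(X_tu)),\quad S(u)=\sum_tv(\mathrm{Viol}(X_tu)).$$

A pair in $\mathrm{Viol}(2s)$ has $1+s_j-s_i>1/2$. Together with Lemma 2, this gives

$$L(u)\le S(u)\le T,\qquad S(2u)\le2H(u). \tag{4}$$

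**Comparison with SLAM.** The margin loss can be far smaller than the surrogate. Let $f$ be a unit vector. Suppose each query has $r$ relevant documents and one irrelevant document with feature $f$, and any number of irrelevant documents with feature $-f$. Then $H(u)\ge T$ for every $u$, so (1) is vacuous. In contrast, $L(f/2)\le T\log_2(r+1)/r$ for both NDCG and AP.

### 4.3 Sampling a Misordered Pair

Given $\pi$ and $R$, draw a level $h$ with probability $\lambda_h$, and draw $i$ uniformly from $A_h$. Then draw $j$ uniformly from the documents outside $A_h$ that $\pi$ puts above $i$. If there are none, return nothing. Let $\mu(i,j)$ be the probability of returning $(i,j)$. Thus $\mu$ is a measure on $\mathrm{Inv}(\pi)$ of total mass at most one.

**Lemma 3.** *Let the measure be NDCG without cut-off, or AP. Let $E$ be any set of preference pairs, and put $V=\mu(\mathrm{Inv}(\pi))$ and $\rho=\mu(\mathrm{Inv}(\pi)\setminus E)$. Then*

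*(a) $V\le4v(E)+\rho$;*

*(b) $\mathrm{RML}(\pi,R)-\ell(E)\le3\tau V+4\rho/\tau^3$ for every $\tau\in(0,1]$.*

The proof is in Appendix A. To see its use, take $E=\mathrm{Viol}(Xu)$ and suppose that the loss of $\pi$ exceeds the margin loss of $u$ by $\epsilon$. Then with probability $\Omega(\epsilon^4)$ the sample is a pair that $\pi$ misorders and $u$ orders correctly with margin. This holds for any list length, and the sampler does not need to know $u$.

## 5 Perceptron-like Algorithms

Our first algorithm updates only on the documents that were misranked, giving each its SLAM weight.

> **Algorithm 1: Listwise Perceptron**
>
> Set $w_1=0$. For $t=1,\dots,T$:
> 1. Output $\pi_t=\operatorname{argsort}(X_tw_t)$ and receive $R_t$.
> 2. If $\mathrm{RML}(\pi_t,R_t)=0$, let $I_t=\emptyset$. Otherwise let $I_t$ be the set of documents that have a less relevant document above them.
> 3. For $i\in I_t$, let $j(i)$ be the highest ranked document that is less relevant than $i$.
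> 4. Set $w_{t+1}=w_t+z_t$, where $z_t=\sum_{i\in I_t}v_{t,i}(x_{t,i}-x_{t,j(i)})$.

A round takes $O(md+m\log m)$ operations.

### 5.1 Bound on Cumulative Loss

**Theorem 4.** *For NDCG, $\mathrm{NDCG}_k$ and AP, and for every $u$, Algorithm 1 satisfies*
$$M\le c_m\Big(H(u)+\sqrt{B(u)H(u)}+B(u)\Big). \tag{5}$$
*For NDCG it also satisfies*
$$M\le H(u)+\tfrac14B(u)\log_2(m+1). \tag{6}$$
*Both bounds remain true if $H(u)$ is summed only over the rounds in which the algorithm has nonzero loss.*

*Proof.* Let $V_t=\sum_{i\in I_t}v_{t,i}\le1$. Let $h_t=\phi_{SLAM}(X_tu,R_t)$ in rounds with nonzero loss, and $h_t=0$ otherwise.

Each $j(i)$ is ranked above $i$, so $\langle w_t,z_t\rangle\le0$. The triangle inequality gives $\|z_t\|_2^2\le4R_X^2V_t^2\le4R_X^2V_t$. Also
$$V_t-\langle u,z_t\rangle=\sum_{i\in I_t}v_{t,i}\big(1+\langle u,x_{t,j(i)}-x_{t,i}\rangle\big)\le h_t.$$
So Lemma 1 applies. Lemma 2 gives $M\le c_mV$, which proves (5). If $c_m<1$, then also
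$$M\le H+\sqrt{BV}-(1-c_m)V\le H+\frac B{4(1-c_m)},$$
which proves (6). ∎

### 5.2 The Original Algorithm Revisited

The listwise algorithm of Chaudhuri and Tewari takes a subgradient step of size $\eta$ on $\phi_{SLAM}$ in each round with nonzero loss. The factors $m$ and $v_{\max}$ in (1) come from its analysis alone.

**Proposition 5.** *For every $u\ne0$ there is a learning rate for which that algorithm satisfies (5).*

*Proof.* All sums run over rounds with nonzero loss. The update is $w_{t+1}=w_t+\eta z_t$ with $z_t=\sum_{i\in J_t}v_{t,i}(x_{t,i}-x_{t,j(i)})$. Here $J_t$ is the set of documents with a positive hinge term, and $j(i)$ attains that term.

Put $V_t=\sum_{i\in J_t}v_{t,i}$ and $\phi_t(w)=\phi_{SLAM}(X_tw,R_t)$. Then
$$\phi_t(w_t)=V_t-\langle w_t,z_t\rangle,\qquad\phi_t(u)\ge V_t-\langle u,z_t\rangle,\qquad\|z_t\|_2^2\le4R_X^2V_t.$$
The gradient descent inequality (Zinkevich, 2003) states that, for every $w$,
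$$\sum_t\langle z_t,w-w_t\rangle\le\frac{\|w\|_2^2}{2\eta}+\frac\eta2\sum_t\|z_t\|_2^2.$$
Apply it with $\epsilon=2\eta R_X^2$ and $w=(1+\epsilon)u$. Writing $B=B(u)$ and $H=H(u)$, we get
$$\sum_t\big[\phi_t(w_t)+\epsilon V_t-(1+\epsilon)\phi_t(u)\big]\le\frac{(1+\epsilon)^2B}{4\epsilon}+\epsilon\sum_tV_t.$$
The terms in $V_t$ cancel. The choice $\epsilon=\sqrt{B/(4H+B)}$ gives
$$\sum_t\phi_t(w_t)\le H+B/2+\sqrt{BH+B^2/4}\le H+\sqrt{BH}+B.$$
A misordered pair has hinge term at least one, so Lemma 2 gives $M\le c_m\sum_t\phi_t(w_t)$. ∎

**Separable data.** Suppose a unit vector orders every preference pair correctly with margin $\gamma$. Then both algorithms have total loss at most $4c_mR_X^2/\gamma^2$. The earlier listwise bounds were $4mv_{\max}R_X^2/\gamma^2$, and $4kv_{\max}R_X^2/\gamma^2$ for $\mathrm{NDCG}_k$.

## 6 Minimax Bounds on Cumulative NDCG/AP Induced Loss

Given $B\ge1$ and $0\le L\le S$, call $u$ *admissible* if $B(u)\le B$, $L(u)\le L$ and $S(u)\le S$. Define $\Lambda\ge1$ as in (2). Unless a cut-off is mentioned, NDCG has none.

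### 6.1 Lower Bounds

By scaling we may take $R_X=1$. We first show that the coefficient $c_m$ in (5) and the order of the additive term in (6) are optimal.

**Theorem 6.** *Let $B>0$ and $m\ge2$.*

*(a) For each of the three measures, each deterministic learner and each $T\ge B/4$, there are a sequence and a vector $u$ with $B(u)=B$, $H(u)\le T$ and $M=c_mT$.*

*(b) For NDCG with $m\ge255$ and each randomized learner, there are a sequence and a vector $u$ with $B(u)=B$ and $M\ge H(u)+\frac1{64}B\log_2(m+1)-\frac12$.*

*Proof.* Let all $mT$ feature vectors be orthonormal, and let round $t$ have one relevant document $y_t$. Put $b=\sqrt B/2$ and $u=(b/\sqrt T)\sum_tx_{t,y_t}$. Then $B(u)=B$, and $H(u)=T-b\sqrt T$ provided $T\ge b^2$.

For (a), let $y_t$ be the document that the learner ranks last.

For (b), draw $y_t$ uniformly. The expected NDCG is $Z_m/m$. By (12) in Appendix A, this is at most $\epsilon:=4/\log_2(m+1)\le1/2$. Take $T=\lceil b^2/(4\epsilon^2)\rceil\ge b^2$. The average of $M-H(u)$ is at least $b\sqrt T-\epsilon T\ge b^2/(4\epsilon)-\epsilon$, so some sequence attains this value. ∎

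**Theorem 7.** *There is a universal $c>0$ with the following property. Let $B\ge20$ and $0\le L\le S$, and fix any randomized learner.*

*(a) For NDCG and for AP, some sequence has an admissible $u$ with $M-L(u)\ge c(\sqrt{BL}+B)$.*

*(b) For NDCG, if $L\ge B\Lambda$, some sequence has an admissible $u$ with $M-L(u)\ge c\sqrt{BL\Lambda}$.*

*The grades are binary. If $L\ge B$, the sequences have at most $S$ rounds.*

*Proof.* Let $q=\lfloor B/20\rfloor$. An integer $J\ge1$ and a real number $\sigma\ge1$ are chosen at the end, with $J=1$ in the case of AP. Put $r=2^J-1$ and $Z=Z_r\ge1$.

**The sequence.** Documents are indexed by strings $y\in\{0,1\}^J$, and document $0$ is the zero string. Take orthonormal vectors $f_0$ and $f_{i,y}$, for $i\le q$ and $y\neq0$. The sequence consists of $qJ$ segments, indexed by $(i,j)$ with $i\le q$ and $j\le J$. In segment $(i,j)$, document $0$ has feature $f_0$, and document $y\ne0$ has feature $y_jf_{i,y}$.

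Grades are drawn independently in each round. With probability $1/(1+Z)$, only document $0$ is relevant, and we put $Y_t=1$. Otherwise all documents except $0$ are relevant, and we put $Y_t=-1/Z$. Then $\mathbb EY_t=0$ and $\mathbb EY_t^2=1/Z$.

A segment ends when the sum of its $Y_t$ reaches $\sigma$ in absolute value, or after $n=\lceil\sigma^2Z\rceil\le2\sigma^2Z$ rounds. Let $\xi_{i,j}$ be its final sum.

**The losses.** The loss depends only on the position $a$ of document $0$. For NDCG it is $1-D(a)$ when $Y_t=1$, and $(D(a)-D(r+1))/Z$ otherwise. Hence
$$\mathrm{loss}_t(a)=\mathrm{loss}_t(1)+\psi(a)Y_t,\qquad\mathrm{loss}_t(a)\le|Y_t|, \tag{7}$$
with $\psi(a)=1-D(a)$. For AP with $J=1$, (7) holds with $\psi(a)=1-1/a$. In both cases $\psi(1)=0$ and $\psi(2)\ge1/3$.

**The competitor.** Let $y(i)$ be the string whose $j$th bit is $\mathbb 1[\xi_{i,j}<0]$, and set
$$u=f_0+2\sum_{i:\,y(i)\ne0}f_{i,y(i)}.$$
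Then $B(u)\le4+16q\le B$. Document $0$ has score $1$, and every other score is $0$ or $2$. Every preference pair involves document $0$, so the margin loss of $u$ equals its true loss. In segment $(i,j)$, the vector $u$ puts document $0$ in position $2$ if $\xi_{i,j}<0$, and in position $1$ otherwise.

The learner chooses its position before $Y_t$ is drawn, and the number of rounds is bounded. So (7) gives
$$\mathbb E[M-L(u)]=\psi(2)\sum_{i,j}\mathbb E(-\xi_{i,j})_+.$$
Consider one segment, with length $\nu$ and final sum $\xi$. Optional stopping gives $\mathbb E\xi=0$ and $\mathbb E\xi^2=\mathbb E\nu/Z\ge\sigma^2\Pr(\nu=n)$. The stopping rule gives $\mathbb E\xi^2\ge\sigma^2\Pr(\nu<n)$. Thus $\mathbb E\xi^2\ge\sigma^2/2$. Since $|\xi|\le2\sigma$, we get $\mathbb E(-\xi)_+=\frac12\mathbb E|\xi|\ge\sigma/8$. Therefore some sequence has
$$M-L(u)\ge qJ\sigma/24. \tag{8}$$

**Choice of parameters.** In each segment, $\sum_t|Y_t|\le\xi+2n/Z\le6\sigma^2$. So for every outcome
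$$L(u)\le6qJ\sigma^2,\qquad S(u)\le T\le2qJ\sigma^2Z.$$
Take $J=1$ for part (a) with $L\ge B$, and take $J=\lfloor\Lambda\rfloor\ge\Lambda/2$ for part (b). In both cases put $\sigma^2=L/(6qJ)\ge1$. Since
$$Z\le2^J\le2^\Lambda\le2\,\frac{S+B}{L+B}\le\frac{2S}L,$$
we have $T\le LZ/3\le S$. So $u$ is admissible, and the right side of (8) is $\Omega(\sqrt{BLJ})$.

For part (a) with $L<B$, take $J=\sigma=1$. Each segment is then a single round, which $u$ ranks correctly with margin. Hence $L(u)=S(u)=0$, and the right side of (8) is $\Omega(B)$. ∎

### 6.2 Algorithm Achieving the Lower Bound

The algorithm mixes the runs of a randomized perceptron. Put $N=4S+2B$ and $p=B/N\le1/2$.

> **Algorithm 2: Sampled Perceptron**
>
> Set $w_1=0$. For $t=1,\dots,T$:
> 1. Output $\pi_t=\operatorname{argsort}(X_tw_t)$ and receive $R_t$.
> 2. Form the measure $\mu_t$ of Section 4.3 from $\pi_t$ and $R_t$.
> 3. With probability $p\,\mu_t(i,j)$, choose the pair $(i,j)$ and set $w_{t+1}=w_t+x_{t,i}-x_{t,j}$. With the remaining probability, set $w_{t+1}=w_t$.

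Fix the data sequence. A *run* $e$ is a sequence of outcomes of step 3. There are finitely many runs. Let $P$ be their law, and let $\ell^e\in[0,1]^T$ be the loss sequence of run $e$. For an admissible $u$, let $\ell^*_t$ be its margin loss in round $t$.

**Lemma 8.** *Let the measure be NDCG or AP, and let $u$ be admissible. For every $\alpha\ge1$ there is a distribution $Q$ on runs such that*
$$\mathrm{KL}(Q\|P)\le4B(1+\ln\alpha),\qquad\mathbb E_Q\sum_t(\ell^e_t-\ell^*_t)_+\le B+\frac{10N}\alpha. \tag{9}$$

*Proof.* Call a pair in $\mathrm{Inv}(\pi_t)$ *valid* if it is not in $\mathrm{Viol}(X_tu)$. Let $V_t$ be the total mass of $\mu_t$, and let $\rho_t$ be the mass of the valid pairs. Put $\beta=p\alpha^4$.

Define $Q$ by changing step 3. Each valid pair is now chosen with probability $\min\{\beta,1/\rho_t\}\,\mu_t(i,j)$, and no other pair is chosen. If $\rho_t=0$, there is no update. Call a round *forced* if $\beta\rho_t\ge1$. An update occurs with probability one in a forced round, and with probability $\beta\rho_t$ in any other round.

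Every update $z=x_{t,i}-x_{t,j}$ under $Q$ has $\langle w_t,z\rangle\le0$, $\|z\|_2\le2R_X$ and $\langle u,z\rangle\ge1$. By Lemma 1, with weight one on update rounds, there are at most $B$ updates. So there are at most $B$ forced rounds, and
$$\mathbb E_Q\sum_{t\text{ unforced}}\rho_t\le B/\beta=N/\alpha^4.$$
Lemma 3(a) now gives $\mathbb E_Q\sum_tV_t\le4S+B+N\le2N$.

The ratio of the transition probabilities under $Q$ and $P$ is at most $\alpha^4$ at an update. In any other step it is at most $1/(1-pV_t)\le e^{2pV_t}$. Hence
$$\mathrm{KL}(Q\|P)\le4B\ln\alpha+2p\cdot2N=4B(1+\ln\alpha).$$

Finally, bound $(\ell_t^e-\ell_t^*)_+$ by one in forced rounds, and by Lemma 3(b) with $\tau=1/\alpha$ in the others. The expected sum is at most $B+(3/\alpha)\,2N+4\alpha^3N/\alpha^4=B+10N/\alpha$. ∎

Using Lemma 8 at a single value of $\alpha$ would cost an extra logarithm. We use many values at once through nested aggregation.

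A *rule* outputs a distribution over rankings in each round, and we identify it with its sequence of expected losses. For $a,b\in[0,1]^T$, define
$$\Phi_\theta(a,b)=\sum_ta_t+\theta\|a-b\|_1.$$
Take a finite pool of rules $a^\omega$ with prior $\Pi$, a rate $\theta\in(0,1/12]$, and a reference sequence $b$ whose $t$th entry is known after round $t$. Put
$$y_t(\omega)=a^\omega_t-b_t+\theta|a^\omega_t-b_t|.$$
In round $t$, the *aggregate* follows rule $\omega$ with probability proportional to $\Pi(\omega)\prod_{s<t}\big(1-\frac\theta2y_s(\omega)\big)$. This is the Prod update of Cesa-Bianchi et al. (2007), applied to a penalized loss.

**Lemma 9.** *For every distribution $Q$ on the pool, the aggregate $a$ satisfies*
$$\Phi_\theta(a,b)\le\mathbb E_{\omega\sim Q}\,\Phi_{2\theta}(a^\omega,b)+\frac2\theta\,\mathrm{KL}(Q\|\Pi).$$

*Proof.* Let $\eta=\theta/2$ and $W=\sum_\omega\Pi(\omega)\prod_t(1-\eta y_t(\omega))$. Let $\bar y_t$ be the mean of $y_t$ under the weights of round $t$. Telescoping gives $\ln W=\sum_t\ln(1-\eta\bar y_t)\le-\eta\sum_t\bar y_t$. Jensen's inequality, together with $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$, gives
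$$\ln W\ge-\mathbb E_Q\sum_t(\eta y_t+\eta^2y_t^2)-\mathrm{KL}(Q\|\Pi).$$
Therefore $\sum_t\bar y_t\le\mathbb E_Q\sum_t(y_t+\eta y_t^2)+\mathrm{KL}(Q\|\Pi)/\eta$.

By convexity, $\bar y_t\ge a_t-b_t+\theta|a_t-b_t|$. Since $(1+\theta)^2\le2$, we also have $\eta y_t(\omega)^2\le\theta|a_t^\omega-b_t|$. Substitute these two bounds and add $\sum_tb_t$ to both sides. ∎

> **Algorithm 3: Chained Perceptron**
>
> Let $K\ge0$ be the largest integer with $4^K\le1+L/(B\Lambda)$. Put $\theta_k=2^{k-K}/12$ for $0\le k\le K$.
> 1. For each run $e$, let $\mathcal A_{K+1}[e]$ be the rule that copies the rankings of $e$.
> 2. For $k=K,\dots,0$, define the pool at depth $k$ and its prior as follows. Draw $e\sim P$ and toss a fair coin. On heads, copy $e$. On tails, follow $\mathcal A_{k+1}[e]$. For each run $e'$, let $\mathcal A_k[e']$ be the aggregate of this pool with rate $\theta_k$ and reference $\ell^{e'}$.
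> 3. Play $\mathcal A_0[\emptyset]$, the aggregate at depth $0$ with reference $\ell^\emptyset=0$.

This is an online algorithm. By downward induction on $k$, all predictions and multiplicative factors used in round $t$ depend on a run only through its first $t-1$ choices. The law of these choices depends only on the first $t-1$ examples. So each prediction is a finite sum of known quantities.

**Theorem 10.** *Let the measure be NDCG or AP, and let $B\ge1$ and $0\le L\le S$. On every sequence, and for every admissible $u$, Algorithm 3 satisfies*
$$M\le L(u)+C\big(\sqrt{BL\Lambda}+B\Lambda\big),\qquad\Lambda=1+\ln\frac{S+B}{L+B},$$
*where $C$ is a universal constant. One may take $C=821$.*

*Proof.* For $0\le k\le K$, let $Q_k$ be given by Lemma 8 with $\alpha=4^k(S+B)/(L+B)$. Then (9) yields
$$\mathrm{KL}(Q_k\|P)+\ln2\le6B\Lambda(k+1),\qquad\mathbb E_{Q_k}\sum_t(\ell^e_t-\ell^*_t)_+\le\delta_k:=B+40\cdot4^{-k}(L+B).$$
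Let $\Gamma_k=L(u)-\mathbb E_{Q_k}\sum_t\ell^e_t$ be the advantage of $Q_k$ over $u$. Choose $\kappa\le K$ to maximize $\Gamma_k$, and put $\Gamma=\max\{\Gamma_\kappa,0\}$.

**Unrolling the recursion.** For $k<\kappa$, apply Lemma 9 with $e\sim Q_k$ and the coin fixed to tails. Since $2\theta_k=\theta_{k+1}$, the triangle inequality gives
$$\Phi_{\theta_k}(\mathcal A_k[e'],\ell^{e'})\le\mathbb E_{e\sim Q_k}\Big[\Phi_{\theta_{k+1}}(\mathcal A_{k+1}[e],\ell^e)+2\theta_k\|\ell^e-\ell^{e'}\|_1\Big]+\frac{12B\Lambda(k+1)}{\theta_k}.$$
For $k=\kappa$, fix the coin to heads. The same inequality then holds with $\sum_t\ell^e_t$ in place of the $\Phi$ term on the right.

Draw $e_k\sim Q_k$ independently, and let $e_{-1}=\emptyset$. Since $M\le\Phi_{\theta_0}(\mathcal A_0[\emptyset],0)$, these inequalities combine to give
$$M\le L(u)-\Gamma_\kappa+\sum_{k=0}^\kappa\Big[2\theta_k\,\mathbb E\|\ell^{e_k}-\ell^{e_{k-1}}\|_1+\frac{12B\Lambda(k+1)}{\theta_k}\Big]. \tag{10}$$

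**Bounding the distances.** The identity $|x|=2x_+-x$ gives
$$\mathbb E\|\ell^{e_k}-\ell^*\|_1\le2\delta_k+\Gamma_k\le2\delta_k+\Gamma.$$
Also $\|\ell^{e_{-1}}-\ell^*\|_1\le L$. Apply the triangle inequality through $\ell^*$ in (10). For $k\ge0$, the distance from $\ell^{e_k}$ to $\ell^*$ receives a coefficient of at most $2\theta_k+4\theta_k=6\theta_k$.

Since $\sum_k\theta_k\le1/6$, the total coefficient of $\Gamma$ is at most one. This term is offset by $-\Gamma_\kappa$, because
$$\Gamma-\Gamma_\kappa=(-\Gamma_\kappa)_+\le(-\Gamma_K)_+\le\delta_K.$$
We conclude that
$$M-L(u)\le\delta_K+2\theta_0L+\sum_{k=0}^K\Big[12\theta_k\delta_k+\frac{12B\Lambda(k+1)}{\theta_k}\Big]. \tag{11}$$

**Summing the series.** The terms of (11) satisfy
$$\delta_K+2\theta_0L\le B+41\cdot2^{-K}(L+B),$$
$$\sum_k12\theta_k\delta_k\le2B+80\cdot2^{-K}(L+B),$$
$$\sum_k\frac{12B\Lambda(k+1)}{\theta_k}\le576\cdot2^KB\Lambda,$$
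where the last line uses $\sum_{k\ge0}(k+1)2^{-k}=4$. Let $U=\sqrt{B\Lambda(L+B\Lambda)}$, so that $B\le U$. The choice of $K$ gives $2^KB\Lambda\le U$ and $2^{-K}(L+B)\le2U$. Hence
$$M-L(u)\le(3+242+576)\,U\le821\big(\sqrt{BL\Lambda}+B\Lambda\big).\qquad∎$$

**Corollary 11.** *For NDCG and AP, Algorithm 3 with $B\ge1$ and $L=S=T$ satisfies, on every sequence,*
$$M\le\inf_{u:\,B(u)\le B}L(u)+2C\sqrt{BT}.$$
*For $20\le B\le T$, the minimax value of $M-\inf_{B(u)\le B}L(u)$ is $\Theta(\sqrt{BT})$.*

*Proof.* By (4), every $u$ with $B(u)\le B$ is admissible, and $\Lambda=1$. If $B\le T$, apply Theorem 10. Otherwise use $M\le T$. The lower bound is Theorem 7(a) with $L=S=T$, padded to length $T$ with queries whose documents all have grade one. ∎

For unit vectors $w_\star$ and a margin $\gamma\le2R_X$, take $u=w_\star/\gamma$ and $B=4R_X^2/\gamma^2$. The regret is then $O(R_X\sqrt T/\gamma)$.

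The proof of Theorem 10 uses only (9) and the fact that losses lie in $[0,1]$. It therefore applies outside ranking.

**Corollary 12.** *Let $\mathcal H$ be a multiclass hypothesis class with an arbitrary label set and Littlestone dimension $1\le\Delta<\infty$. For every $L\ge0$ there is a learner with the following guarantee. If some $h\in\mathcal H$ makes $L^*\le L$ mistakes on a sequence, the learner makes at most $L^*+C(\sqrt{\Delta L}+\Delta)$ mistakes in expectation.*

*Proof.* The Standard Optimal Algorithm is deterministic and makes at most $\Delta$ mistakes on any sequence consistent with $\mathcal H$ (Littlestone, 1988; Daniely et al., 2015). Let it predict a fixed label after an inconsistent history. Put $B=\Delta$ and $S=L$, and define $N$ and $p$ as before.

Under $P$, an example that this algorithm misclassifies is added to its history with probability $p$. Under $Q$, it is added with probability $\min\{1,p\alpha\}$ if $h$ is correct on it, and is never added otherwise.

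Under $Q$, at most $\Delta$ examples are added. So the expected number of rounds in which the run errs and $h$ does not is at most $\Delta/\min\{1,p\alpha\}\le B+N/\alpha$. The run therefore makes at most $L+B+N\le2N$ mistakes in expectation. As in Lemma 8, $\mathrm{KL}(Q\|P)\le B\ln\alpha+2p\cdot2N$. Thus (9) holds with $\ell^*$ the loss sequence of $h$, and the proof of Theorem 10 applies. ∎

**Comparison with the perceptron bound.** We have $(L+B)\Lambda\le S+B$ and $B\Lambda\le B+\sqrt{BS}$. So the regret in Theorem 10 is always $O(\sqrt{BS}+B)$. By (4), tuning the algorithm to the competitor $2u$ recovers $M=O(H(u)+B(u)+1)$. In the example of Section 4.2, where $H(u)\ge T$ for all $u$, Corollary 11 gives $M=O(T\log(r+1)/r+\sqrt T)$.

**Why cut-offs are excluded.** No bound like Corollary 11 holds for $\mathrm{NDCG}_1$. Take $2^T$ documents with orthonormal features $f_y$, for $y\in\{0,1\}^T$, and draw a string $y^*$ uniformly. In round $t$, make document $y$ relevant exactly when $y_t=y_t^*$. Every learner has expected loss $T/2$, while $L(f_{y^*})=0$.

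**Comparison of Algorithm 1 and Algorithm 3.** Algorithm 1 is fast, deterministic and free of parameters. Algorithm 3 is randomized, takes $B$, $L$ and $S$ as inputs, and sums over exponentially many runs. For $m=2$ its task contains agnostic learning of halfspaces with a margin, for which there is cryptographic evidence against running time polynomial in $1/\gamma$ (Shalev-Shwartz et al., 2011).

## 7 Related Work in Online Ranking and Classification

The closest work is that of Chaudhuri and Tewari (2015), to whom the setting, the SLAM surrogate and its weights are due. They also determined the rate $\Theta(R_X^2/\gamma^2)$ for deterministic learners on separable data. Their second algorithm satisfies (5) without the factor $c_m$, with SLAM replaced by the largest pairwise hinge loss. That loss is at least SLAM, so Theorem 4 improves the bounds for both of their algorithms. Weighted updates on misordered pairs go back to Crammer and Singer (2002), and rescaling the competitor, as in Proposition 5, is a standard device. The Predtron bounds of Jain et al. (2015) cover more prediction problems, but for ranking they depend polynomially on $m$.

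Van der Hoeven (2020) obtained bounds of the form "surrogate loss plus a constant" for multiclass classification by exploiting the gap between the target loss and the surrogate. Sakaue et al. (2024) extended this to structured prediction. Sakaue et al. (2025) treated changing competitors and NDCG label ranking, using convolutional Fenchel–Young losses. Our bound (6) uses the same gap idea. Their surrogates differ from SLAM, so the bounds are not ordered numerically. All of them charge the competitor a convex surrogate, which Theorem 10 avoids.

Tewari and Chaudhuri (2015) studied how generalization bounds depend on the list length. Their bounds are free of $m$ for suitable convex losses, and retain logarithmic factors for nonconvex Lipschitz losses. Raman et al. (2023) characterized online learnability of multilabel ranking for the true ranking loss, with regret that depends on the number of labels.

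Theorem 10 builds on agnostic online classification. Experts that guess their update rounds are due to Ben-David et al. (2009). Alon et al. (2021) removed the logarithm for binary labels by chaining fractional covers, and Filmus et al. (2023) proved the optimal binary small-loss bound. Hanneke et al. (2023) introduced one-sided covers for arbitrary label sets. Ashkezari and Ben-David (2026) made these covers fractional and obtained regret $\Theta(\sqrt{\Delta T})$ through a minimax argument. Lemma 8 is a ranking counterpart of their cover, and the step that bounds a distance by a deficit and an advantage appears in their proof. Their theorem does not cover ranking, where losses are real-valued and the grades do not reveal which update agrees with the competitor. Lemma 3 addresses this difficulty. Our aggregation is also explicit and gives small-loss bounds, and Corollary 12 with $L=T$ recovers their upper bound.

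Hierarchical aggregation as a form of chaining is due to Gaillard and Gerchinovitz (2015) and Cesa-Bianchi et al. (2017). Chaining with KL terms appears in Audibert and Bousquet (2007). Prod relative to a benchmark appears in Sani et al. (2014).

## 8 Conclusion

The listwise perceptron bound does not need to grow with the number of documents, and it does not need a surrogate. The minimax regret against the margin NDCG or AP loss is $\Theta(R_X\sqrt T/\gamma)$ for lists of any length, as in binary classification.

Two questions about the finer bound (2) remain open when $\Lambda$ is large. We do not know the exact NDCG rate for $L<B\Lambda$, and we do not know whether AP requires the factor $\Lambda$. It would also be useful to know how closely a polynomial-time learner can approach the margin loss.

## Appendix A. Proof of Lemma 3

We write $g_a$ for $g_a^r$ and first establish two properties of these functions.

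**Size of the weights.** For $1\le a\le r$, we have $1+r\le(1+a)r/a$ and $\log_2(1+a)\ge1$. Hence
$$\frac{D(a)}{D(r)}\le1+\log_2\frac ra\le2\sqrt{\frac ra}.$$
Summing over $a$ gives
$$rD(r)\le Z_r\le4rD(r). \tag{12}$$
It follows that, for NDCG,
$$\frac1{4r}\le g_a(0)\le\frac2{\sqrt{ra}}. \tag{13}$$
For AP, (13) is immediate from $g_a(0)=1/r$.

**Stability.** Let $0<\tau<1$, $(1-\tau)a\le a'\le a$ and $x\ge(1-\tau)x'$. We claim that
$$g_{a'}(x')\ge(1-\tau)^2g_a(x)\ge g_a(x)-2\tau g_a(0). \tag{14}$$
The hypotheses give $a+x\ge(1-\tau)(a'+x')$. For AP, the first inequality follows from this and $a'\ge(1-\tau)a$. For NDCG, concavity of the logarithm gives $\log_2(1+a+x)\ge(1-\tau)\log_2(1+a'+x')$, which suffices. The second inequality uses $g_a(x)\le g_a(0)$.

**Reduction to one level.** Fix $h$ and write $r=r_h$, $n_i=n_i^h(\mathrm{Inv}(\pi))$ and $n_i'=n_i^h(E)$. Let $\nu$ be the number of $i\in A_h$ with $n_i>0$.

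Given level $h$, the sampler returns a pair with probability $V_h=\nu/r$. Let $\rho_h$ be the probability, given $h$, that it returns a pair outside $E$. Of the $n_i$ choices of $j$ for document $i$, at most $n_i'$ give a pair in $E$. So
$$\rho_h\ge\frac1r\sum_{i:\,n_i>0}\Big(1-\frac{n_i'}{n_i}\Big)_+. \tag{15}$$
Also $V=\sum_h\lambda_hV_h$ and $\rho=\sum_h\lambda_h\rho_h$.

**Proof of (a).** A document with $n_i>0$ and $n_i'=0$ contributes $1/r$ to (15). A document with $n_i'>0$ has $1/r\le4g_i(0)$ by (13). Thus
$$V_h\le\rho_h+4\sum_{i:\,n_i'>0}g_i(0).$$
Multiply by $\lambda_h$ and sum over $h$.

**Proof of (b).** By continuity we may assume $\tau<1$. By (3), $\mathrm{RML}(\pi,R)-\ell(E)=\sum_h\lambda_h\Delta_h$, where
$$\Delta_h=\sum_{a=1}^r\big[g_a(n'_{(a)})-g_a(n_{(a)})\big].$$
For $a\le r-\nu$ we have $n_{(a)}=0$, so those terms are nonpositive. Therefore
$$\Delta_h\le\sum_{a>r-\nu}g_a(n'_{(a)})-\sum_{a>r-\nu}g_a(n_{(a)}). \tag{16}$$
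If $\nu=0$, then $\Delta_h\le0$. Assume from now on that $\nu\ge1$.

Let $b$ be the number of $i\in A_h$ with $n_i'<(1-\tau)n_i$. By (15), $b\le r\rho_h/\tau$. Among the $a$ documents with the smallest values of $n_i'$, at least $a-b$ satisfy $(1-\tau)n_i\le n'_i\le n'_{(a)}$. Hence
$$n'_{(a)}\ge(1-\tau)\,n_{(a-b)}\qquad\text{for }a>b. \tag{17}$$

Write $a=r-\nu+l$ with $1\le l\le\nu$, and split the first sum in (16) at $l=b/\tau$.

*Terms with $l\le b/\tau$.* We have $a-lr/\nu=(r-\nu)(1-l/\nu)\ge0$. So (13) gives $g_a(n'_{(a)})\le g_a(0)\le2\sqrt\nu/(r\sqrt l)$. These terms sum to at most
$$\frac4r\sqrt{\frac{\nu b}\tau}\le\frac{4\sqrt{V_h\rho_h}}\tau\le\tau V_h+\frac{4\rho_h}{\tau^3}.$$

*Terms with $l>b/\tau$.* Put $a'=a-b$. Since $b<\tau l\le\tau a$, we have $a'>r-\nu$ and $a'\ge(1-\tau)a$. By (17) and (14),
$$g_a(n'_{(a)})\le g_{a'}(n_{(a')})+2\tau g_a(0).$$
The map $a\mapsto a'$ is injective, so the terms $g_{a'}(n_{(a')})$ total at most the second sum in (16). The last $\nu$ of the weights $g_a(0)$ are the smallest, so they total at most $\nu/r=V_h$. The terms $2\tau g_a(0)$ therefore contribute at most $2\tau V_h$.

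Together the two cases give $\Delta_h\le3\tau V_h+4\rho_h/\tau^3$. Multiplying by $\lambda_h$ and summing over $h$ proves (b). ∎
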